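# View-Separated CCA: Minimax Bounds for Private Federated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) measures dependence between two views, yet no client message in FedCCA (Luo et al., 2026) uses both views. We study how accurate such *view-separated* protocols can be, allowing arbitrary interaction. The setting is top-$k$ CCA under FedCCA's normalization, with $n$ bounded records in dimension $d\ge2k$ and $(\varepsilon^2/2)$-concentrated differential privacy. Our lower bounds need $\varepsilon$ and $k/n$ to be below absolute constants.

For a bounded number of clients, the minimax sub-optimality gap is $\Theta(\min\{1,k\sqrt{n+d}/(n\varepsilon)\})$. Separating the views thus replaces $d$ by $n+d$ in the centralized rate. For $M$ equal clients, our protocol **SepCCA** has gap $O(kM^{1/4}/(\varepsilon\sqrt n)+k\sqrt{Md}/(n\varepsilon))$, which is optimal, when below one, for fixed $k$ and $d\ge n\varepsilon^2/\sqrt M$. Protocols restricted to FedCCA's four noisy linear operators have gap $\Omega(\min\{1,k\sqrt{Md}/(n\varepsilon^2)\})$ if each client holds at least $k/\varepsilon^2$ records. In high dimension this is a factor $1/\varepsilon$ that no server algorithm can recover.

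## 1 INTRODUCTION

CCA finds the directions along which two views of the same records agree. FedCCA (Luo et al., 2026) computes them from data spread over $M$ clients. On request, client $i$ multiplies one of $X_i,X_i^\top,Y_i,Y_i^\top$ by a public matrix, and in FedCCA-DP it adds Gaussian noise. The resulting trade-off depends on the series order, the iteration count and a spectral gap. Two questions follow: (1) which losses can a better algorithm remove, and (2) which are forced by the form of the client messages?

Let $X,Y\in\mathbb R^{d\times n}$ have columns $x_j,y_j$ of norm at most one. Put $\Sigma_x=XX^\top/n$, $\Sigma_y=YY^\top/n$, and
$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=I+\alpha\Sigma_x,\qquad C_{yy}=I+\alpha\Sigma_y. \tag{1}$$
For $\Phi,\Psi\in\mathbb R^{d\times k}$ of full rank, the objective is
$$f(\Phi,\Psi)=\operatorname{tr}\big[(\Phi^\top C_{xx}\Phi)^{-1/2}\,\Phi^\top C_{xy}\Psi\,(\Psi^\top C_{yy}\Psi)^{-1/2}\big]. \tag{2}$$
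FedCCA with ridge $r_x=r_y=r$ scales records to squared norm at most $\alpha r$, where $\alpha<1$. Dividing them by $\sqrt{\alpha r}$ gives (1)–(2), up to a factor $\alpha$ in the objective. We study the gap $f^*-f$, where $f^*=\max f$. Since $f^*\le1$, our lower bounds also apply to the relative gap.

We make three contributions:

- **SepCCA**: *a view-separated protocol that needs no spectral gap.* It denoises a private product by projecting it onto a convex set spanned by the records of one view.
- **Limits of view separation**: *lower bounds under arbitrary interaction.* Under the assumptions in the abstract, they match SepCCA up to constants for bounded $M$, and for all $M$ in sufficiently high dimension.
- **Limits of linear clients**: *a stronger lower bound for the four operators.* We give parameters for which every linear protocol has constant gap while the gap of SepCCA vanishes.

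## 2 RELATED WORK

**Private PCA and CCA.** Dwork et al. (2014) perturb the second-moment matrix and show that the resulting rate $k\sqrt d/(n\varepsilon)$ is nearly optimal for PCA. Imtiaz and Sarwate (2019) apply Gaussian perturbation to distributed CCA. These methods form $x_jy_j^\top$ before adding noise.

**Privacy with separated views.** With one client, our model is two-party differential privacy. McGregor et al. (2010) proved that a two-party inner product needs error $\tilde\Omega(\sqrt n)$, and Chakraborty et al. (2025) found rates for a scalar correlation. Zare Moayedi et al. (2026) treat non-interactive estimation of a sub-Gaussian covariance, up to logarithms. Auddy et al. (2026) treat regression with protocols that exchange two messages per fresh block of records. Their interactive rate has a dimension-dependent term in which the two privacy parameters multiply.

**Tools.** Denoising by projection is due to Nikolov et al. (2013), and Dwork et al. (2015) compute such projections by Frank–Wolfe. Their convex set is public, whereas ours is private. Our local randomizer is that of Duchi et al. (2018). One of our Fisher information bounds is an infinitesimal matrix form of an inequality of Hadar et al. (2019), whose use of common randomness to shift a correlation we also borrow. Another is the score attack of Cai et al. (2023).

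**Our contribution.** To our knowledge, these are the first matching bounds for top-$k$ CCA with separated views and unrestricted interaction that hold for worst-case data, jointly in $n,d,k,\varepsilon$. They also show that the dimension need not be paid for at the product of the two privacy parameters.

## 3 PRELIMINARIES

Each of the $M$ clients holds $n/M$ records, forming blocks $X_i,Y_i$. Adjacent datasets differ by replacing one record $(x_j,y_j)$. A protocol runs for any finite number of rounds. Its transcript $\pi$ contains all messages and the server's coins, and determines the output.

**Privacy.** Let $0<\varepsilon\le1$. A protocol is *$\varepsilon$-private* if its transcript laws on adjacent datasets have Rényi divergence at most $q\varepsilon^2/2$ at every order $q>1$. This is $(\varepsilon^2/2)$-zero-concentrated privacy, the form of guarantee given by FedCCA-DP's Rényi accountant. We use three facts from Bun and Steinke (2016):

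- Pure $\varepsilon$-differential privacy implies $\varepsilon$-privacy.
- Adding Gaussian noise of standard deviation $s/\varepsilon$ to a query of sensitivity $s$ is $\varepsilon$-private.
- The values of $\varepsilon^2$ add under adaptive composition.

**Protocol classes.** We consider three nested classes of $\varepsilon$-private protocols.

- *Unrestricted.* A client's message depends on $(X_i,Y_i)$, its private coins and earlier messages.
- *View-separated.* The blocks $X_i$ and $Y_i$ act as $2M$ parties with independent private coins. A message depends on one party's block and coins, and on earlier messages.
- *Linear.* Each client message is $X_iW$, $X_i^\top W$, $Y_iW$ or $Y_i^\top W$ plus fresh standard Gaussian noise. The server chooses $W$ adaptively, with any width and scale. For the multipliers of every run and every adjacent pair, the squared Frobenius differences of the noiseless answers sum to at most $\varepsilon^2$.

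The last class contains FedCCA-DP when its accountant is applied to the multipliers actually sent. Write $R_{\rm all}\le R_{\rm sep}\le R_{\rm lin}$ for the infimum over each class of $\sup_{X,Y}\mathbb E[f^*-f]$.

**Notation.** Two scales recur:
$$\sigma=\frac{\sqrt M}{n\varepsilon^2},\qquad \tau=\frac{\sqrt{Md}}{n\varepsilon}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\|\cdot\|_{(k)}$ sums the top $k$ singular values. A *frame* has $k$ orthonormal columns. Each occurrence of $G$ is a fresh standard Gaussian matrix.

## 4 METHOD

### 4.1 Projected private products

The basic task is to estimate $A=\frac1n\sum_ja_jb_j^\top$, where $a_j\in\mathbb R^p$ and $b_j\in\mathbb R^{p'}$ have norm at most one and come from opposite views.

**Local randomizer.** Let $c_p\asymp p^{-1/2}$ be the mean absolute coordinate of a uniform unit vector in $\mathbb R^p$, and let $\kappa=3/(\varepsilon c_p)$. Draw a unit vector $s$ with density $1+\frac\varepsilon3\|a\|\operatorname{sign}\langle s,a\rangle$ relative to the uniform law, and set $\mathrm{Rand}(a)=\kappa s$. This is unbiased and pure $\varepsilon$-differentially private. Since the density is at most 2, it is sub-Gaussian with parameter $O(1/\varepsilon)$.

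> **Algorithm 1** Projected product
>
> 1. Clients publish $w_j=\mathrm{Rand}(a_j)$ for their records.
> 2. Each client publishes $\sum_jw_jb_j^\top+(2\kappa/\varepsilon)G$, summing over its records. Let $V$ be the total divided by $n$.
> 3. Set $Z_0=0$ and $T=\lceil1/(p\sigma)\rceil$. For $t=1,\dots,T$, each client publishes
> $$\textstyle\sum_j\operatorname{unit}\big((V-Z_{t-1})b_j\big)\,b_j^\top+(2\sqrt T/\varepsilon)G,$$
> where $\operatorname{unit}(v)=v/\|v\|$ and $\operatorname{unit}(0)=0$. Let $Z_t$ be the total of all step-3 messages so far, divided by $nt$.
>
> **Return** $Z_T$.

The weights $w_j$ have size at least $1/\varepsilon$, so the noise in step 2 scales as $1/\varepsilon^2$ in every coordinate. Step 3 rebuilds the product from secret weights of norm at most one, which need noise of scale only $1/\varepsilon$.

**Lemma 1 (Projected product).** *If $p=k$ and $p'\le d$, then $\mathbb E\|Z_T-A\|_F^2\lesssim k(\sigma+\tau^2)$.*

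### 4.2 SepCCA

Iterating private products would accumulate privacy loss. We instead solve a small sketched problem and lift its solution with two projected products.

Put $\Delta=\sqrt\sigma+\tau$. We may assume $k\Delta\le1$, since every output has gap at most 2. Let $K$ be the power of two in $[1/\Delta,2/\Delta)$, so that $K\ge k$. Coordinate $m$ has *level* $\lceil\log_2m\rceil$. For $P\in\mathbb R^{K\times k}$ with $\|P\|\le1$, write $P^\perp=(I-P^\top P)^{1/2}$.

> **Algorithm 2** SepCCA (every release uses $\varepsilon/4$ in place of $\varepsilon$)
>
> 1. **Whiten.** Clients publish $X_iX_i^\top+(2/\varepsilon)G$. Sum, divide by $n$, symmetrize and take the positive part to obtain $\hat\Sigma_x$. Work in its eigenbasis, in decreasing order. Set $\hat C_{xx}=I+\alpha\hat\Sigma_x$ and $\tilde x_j=\hat C_{xx}^{-1/2}x_j$. Treat $Y$ likewise.
> 2. **Sketch.** If $d\le2K$, pad $\tilde x_j$ with zeros to get $x_j'\in\mathbb R^{2K}$. Otherwise split $\tilde x_j=(\tilde x_j^1;\tilde x_j^2)$ after coordinate $K$ and set $x_j'=(\tilde x_j^1;S_x\tilde x_j^2)$. The public matrix $S_x$ has $K$ rows and independent $N(0,1/K)$ entries. Define $y_j'$ with an independent $S_y$.
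> 3. **Estimate.** Clip $x_j',y_j'$ to norm 2 and halve them. Run steps 1–2 of Algorithm 1 twice, once randomizing each view, and multiply by 4. Form $\hat C$ by taking each entry from the run that randomizes $x$ if its row level is at most its column level, and from the transposed other run otherwise.
> 4. **Solve.** If $d\le2K$, let $U_x,U_y$ be the top singular frames of the $d\times d$ corner of $\hat C$, and skip step 5. Otherwise zero the lower right $K\times K$ block of $\hat C$. Let $P,Q$ be the first $K$ rows of its top left and right singular frames.
> 5. **Lift.** Run Algorithm 1 on $(P^\top\tilde x_j^1,\tilde y_j^2)$ to get $Z_y$. Choose a frame $O_y$ maximizing $\operatorname{tr}(Q^\perp Z_yO_y)$, and set $U_y=(Q;O_yQ^\perp)$. Obtain $U_x=(P;O_xP^\perp)$ symmetrically.
>
> **Return** $\Phi=\hat C_{xx}^{-1/2}U_x$ and $\Psi=\hat C_{yy}^{-1/2}U_y$.

Step 3 always multiplies the randomizer's noise by the coordinate that lies further down its spectrum. This makes the errors summable over levels.

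**Theorem 1 (Upper bound).** *For all $\alpha\ge0$, $k\le d$ and $\varepsilon\le1$, SepCCA is view-separated and $\varepsilon$-private, and*
$$\mathbb E[f^*-f]\lesssim k\Big(\frac{M^{1/4}}{\varepsilon\sqrt n}+\frac{\sqrt{Md}}{n\varepsilon}\Big).$$

**Complexity.** SepCCA takes polynomial time and $O(1+1/(k\sigma))$ rounds. For $M=1$, a single party can run each loop of Algorithm 1, so a constant number of rounds suffices.

### 4.3 Lower bounds

There are absolute constants $\varepsilon_0,C_0>0$ such that the results below hold whenever
$$0\le\alpha\le1,\qquad\varepsilon\le\varepsilon_0,\qquad n\ge C_0k,\qquad d\ge2k. \tag{3}$$

**Theorem 2 (Lower bound for separated views).** *Under (3),*
$$R_{\rm sep}\gtrsim\min\Big\{1,\ \frac{k}{\varepsilon\sqrt n}+\min\{k\sigma\sqrt d,\ k^{3/4}\sqrt\sigma\}+k\tau\Big\}.$$
*If also $Md\ge n$, then $R_{\rm all}\gtrsim\min\{1,k\tau\}$.*

**Theorem 3 (Lower bound for linear clients).** *Under (3), if $n/M\ge k/\varepsilon^2$, then*
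$$R_{\rm lin}\gtrsim\min\Big\{1,\ \frac{k\sqrt{Md}}{n\varepsilon^2}\Big\}.$$

Appendix A proves Lemma 1 and Theorem 1. Appendices B–D prove Theorems 2 and 3.

## 5 COMPARISON OF RATES

**Matching regimes.** Table 1 follows directly from Theorems 1 and 2.

Table 1: Minimax gap under (3). Each rate is capped at 1.

| Regime | Order of $R_{\rm sep}$ |
|---|---|
| $M=O(1)$, all $k,d$ | $k\sqrt{n+d}/(n\varepsilon)$ |
| $k=O(1)$, all $M$, $d\ge n\varepsilon^2/\sqrt M$ | $M^{1/4}/(\varepsilon\sqrt n)+\sqrt{Md}/(n\varepsilon)$ |
| all $k,M$, $d\ge n/\sqrt M$ | $k\sqrt{Md}/(n\varepsilon)$, also the order of $R_{\rm all}$ |

**Dimension.** For fixed $k$, the order of the risk does not change as $d$ grows from $n\varepsilon^2/\sqrt M$ to $n/\sqrt M$. Beyond this plateau, separating the views costs only a constant factor.

**Linear clients.** Take $k=M=1$, $d=n$ and $\varepsilon=n^{-1/4}$. Every linear protocol has worst-case gap $\Omega(1)$, whatever its series order, noise schedule or number of rounds. SepCCA has gap $O(n^{-1/4})$, which is optimal even for a trusted curator.

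## 6 CONCLUSION

FedCCA's clients obey two restrictions, and these have different costs. Under (3) and for boundedly many clients, using one view at a time adds $k/(\varepsilon\sqrt n)$ to the centralized rate, in every dimension. Answering only with noisy linear products costs a further factor $1/\varepsilon$ on the dimension-dependent term.

**Limitations.** When $M$ grows, our bounds need not match outside Table 1. The lower bounds cover FedCCA's strongly regularized normalization and concentrated privacy. They do not cover all $(\varepsilon,\delta)$-private protocols or cryptographic protocols. We have not optimized the constants or the number of rounds, and we report no experiments.

# Supplementary Materials

## A PROOF OF THE UPPER BOUND

We use two standard facts.

**(F1)** Let $Z$ be a random $p\times p'$ matrix such that $v^\top Zw$ is centered and $s$-sub-Gaussian for all unit $v,w$. Then $\mathbb E\|Z\|^2\lesssim s^2(p+p')$. This is the net argument in Vershynin (2018, §4.4).

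**(F2)** Let $S$ have $K$ rows and independent $N(0,1/K)$ entries. For a fixed matrix $B$, put $\eta(B)=\sup_{\|v\|\le1}\big|\|SBv\|-\|Bv\|\big|$. Then $\mathbb E\eta(B)^2\lesssim\|B\|_F^2/K$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds the mean, and the Gaussian Poincaré inequality bounds the variance.

After step 2 of Algorithm 1,
$$V=A+N_1+N_2,\qquad N_1=\tfrac1n\textstyle\sum_j(w_j-a_j)b_j^\top, \tag{4}$$
where $N_2$ has independent Gaussian entries of standard deviation $O(\sigma\sqrt p)$.

### A.1 Proof of Lemma 1

**(i) Exact projection.** The convex set $\mathcal Z=\{\frac1n\sum_ju_jb_j^\top:\|u_j\|\le1\}$ contains $A$ and lies in the Frobenius unit ball. Let $Z^*$ be the projection of $V$ onto it. Then
$$\|Z^*-A\|_F^2\le\langle N_1+N_2,Z^*-A\rangle\le\tfrac12\|N_1\|_F^2+\tfrac12\|Z^*-A\|_F^2+\tfrac2n\textstyle\sum_j\|N_2b_j\|.$$
We have $\mathbb E\|N_1\|_F^2\le\kappa^2/n\lesssim k\sigma$ and $\mathbb E\|N_2b_j\|\lesssim k\sigma$. Hence $\mathbb E\|Z^*-A\|_F^2\lesssim k\sigma$.

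**(ii) Noisy iteration.** Write the total of the round-$t$ messages, divided by $n$, as $H_t+\xi_t$. Here $H_t$ maximizes $\langle V-Z_{t-1},\cdot\rangle$ over $\mathcal Z$, and $\xi_t$ is fresh noise with $\mathbb E\|\xi_t\|_F^2\le4Tk\tau^2$. For $E_t=Z_t-Z^*$,
$$tE_t=(t-1)E_{t-1}+(H_t-Z^*)+\xi_t.$$
Moreover,
$$\langle E_{t-1},H_t-Z^*\rangle=\langle Z_{t-1}-V,H_t-Z^*\rangle+\langle V-Z^*,H_t-Z^*\rangle\le0.$$
The first term is nonpositive by the choice of $H_t$, and the second because $Z^*$ is a projection. So $t^2\,\mathbb E\|E_t\|_F^2$ grows by at most $4+4Tk\tau^2$ per round. Therefore $\mathbb E\|E_T\|_F^2\le4/T+4k\tau^2\le4k(\sigma+\tau^2)$. □

### A.2 Proof of Theorem 1

Every message uses one view. There are twelve $(\varepsilon/4)$-private stages: two in step 1, four in step 3 and six in step 5. Their composition is $\varepsilon$-private.

**(i) Whitening.** Let $e=\max\{\|\hat\Sigma_x-\Sigma_x\|,\|\hat\Sigma_y-\Sigma_y\|\}$. By (F1), $\mathbb Ee\lesssim\tau$. Put $C=\frac1n\sum_j\tilde x_j\tilde y_j^\top$. We claim that
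$$f^*-f(\Phi,\Psi)\le\|C\|_{(k)}-\operatorname{tr}(U_x^\top CU_y)+2ke. \tag{5}$$
Since $C_{xx},\hat C_{xx}\succeq I$, each is at most $1+\alpha e$ times the other, and likewise for $y$. Also $\alpha\|C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}\|\le1$, so $\alpha f^*\le k$. Rescaling an optimal pair gives $\|C\|_{(k)}\ge f^*/(1+\alpha e)\ge f^*-ke$.

Next let $Z$ be the matrix inside the trace in (2), so $\alpha\|Z\|_*\le k$. Put $N_x=(\Phi^\top C_{xx}\Phi)^{1/2}$ and define $N_y$ likewise. Each is within $\sqrt{1+\alpha e}-1$ of $I$, so $\|N_yN_x-I\|\le\alpha e$. Thus $\operatorname{tr}(U_x^\top CU_y)=\operatorname{tr}(N_xZN_y)$ is within $ke$ of $f(\Phi,\Psi)$. This proves (5).

**(ii) Spectral decay.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_x$, which sum to at most one. By Weyl's inequality, the second-moment matrix of the $\tilde x_j$ on coordinates $m,m+1,\dots$ has norm at most $\lambda_m+2e$.

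Let $\mu_\ell^x$ be the norm of the second-moment matrix of the $x_j'$ on level $\ell$. For unsketched levels, use $\lambda_1+\sum_{\ell\ge1}2^\ell\lambda_{2^{\ell-1}+1}\le5$. For the sketched level, (F2) gives $\mathbb E\mu_\ell^x\lesssim1/K+\tau$. Hence
$$\mathbb E\textstyle\sum_\ell2^\ell\mu_\ell^x\lesssim1+K\tau\lesssim1. \tag{6}$$
The same holds for $y$, and clipping only decreases these norms.

**(iii) The sketched matrix.** Put $C'=\frac1n\sum_jx_j'y_j'^\top$. We show that $\mathbb E\|\hat C-C'\|\lesssim\Delta$ by bounding three errors.

For clipping, $\mathbb E(\|x_j'\|-2)_+\le\mathbb E(\|x_j'\|^2-\|\tilde x_j\|^2)^2\le2/K$. Since $S_x,S_y$ are independent, clipping changes $C'$ by $O(1/K)$ in expected norm.

The retained entries of the two $N_2$ terms in (4) are independent. By (F1), they form a matrix of expected norm $O(\sigma K)=O(\Delta)$.

Consider the retained part of $N_1$ in the run that randomizes $x$. Its level-$\ell$ columns are supported on a block of size at most $2^\ell\times2^\ell$. Given steps 1–2, (F1) bounds that block's expected squared norm by $O(2^\ell\mu_\ell^y/(n\varepsilon^2))$. The squared norm of a matrix is at most the sum of the squared norms of its column blocks. By (6), the total is $O(1/(n\varepsilon^2))=O(\Delta^2)$. The other run is symmetric.

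If $d\le2K$, step 4 loses at most $2k\|\hat C-C'\|$, and (5) finishes the proof. Assume now that $d>2K$.

**(iv) Lifting.** Split matrices into blocks after coordinate $K$. By (ii) and Cauchy–Schwarz,
$$\|C_{22}\|,\ \|C_{12}\|_F^2,\ \|C_{21}\|_F^2\ \le\ 1/K+2e. \tag{7}$$
For a block matrix $B$ and contractions $P,Q\in\mathbb R^{K\times k}$, define
$$F_B(P,Q)=\operatorname{tr}(P^\top B_{11}Q)+\|Q^\perp P^\top B_{12}\|_*+\|B_{21}QP^\perp\|_*.$$
The lower blocks have at least $k$ rows. By polar decomposition, the frames with upper block $P$ are exactly the matrices $(P;OP^\perp)$ with $O$ a frame. Thus $F_B(P,Q)$ is the maximum of $\operatorname{tr}(U_x^\top BU_y)$ over frames extending $P,Q$, once $B_{22}$ is zeroed. In particular, step 4 maximizes $F_{\hat C}$, and $\max F_C\ge\|C\|_{(k)}-k\|C_{22}\|$.

Let $J$ be any $K\times k$ contraction. By Courant–Fischer, corresponding singular values of $S_yC_{12}^\top J$ and $C_{12}^\top J$ differ by at most $\eta(C_{12}^\top)$. The same applies to $S_x$ and $C_{21}$. Therefore
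$$\sup_{P,Q}|F_{\hat C}-F_C|\le k\big(3\|\hat C-C'\|+\eta(C_{12}^\top)+\eta(C_{21})\big).$$
By (iii), (F2) and (7), this has expectation $O(k\Delta)$. So $F_C$ at the chosen $(P,Q)$ falls short of $\|C\|_{(k)}$ by $O(k\Delta)$ in expectation.

Choosing $O_y$ from $Z_y$ loses at most $2\sqrt k\,\|Z_y-P^\top C_{12}\|_F$, whose expectation is $O(k\Delta)$ by Lemma 1. The same holds for $O_x$. Restoring $C_{22}$ costs at most $k\|C_{22}\|$. Now (5) and (7) give the theorem. □

## B FROM CCA TO MATRIX ESTIMATION

### B.1 A van Trees bound

Fix $k\le D\le d-k$ and $u>0$. For a large absolute constant $L$, let
$$\Omega=\{\Theta\in\mathbb R^{k\times D}:\ \max_{a,b}|\Theta_{ab}|\le u,\ \|\Theta\|\le Lu\sqrt D\}.$$
In each family below, $\Theta\mapsto\mathbb E_\Theta\phi(\pi)$ is continuously differentiable for bounded $\phi$. We say that the transcript has *information at most $\mathcal I$* if, at every $\Theta\in\Omega$, there is a centered random matrix $\Lambda$ with
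$$\nabla\mathbb E_\Theta\phi=\mathbb E_\Theta[\phi\Lambda]\ \text{ for all such }\phi,\qquad\mathbb E\|\Lambda\|_F^2\le\mathcal I.$$
The score of $\pi$, taken together with any side information, is a valid choice of $\Lambda$.

**Lemma 2.** *There is a prior on $\Omega$ such that, if $\mathcal I\le kD/u^2$, every bounded estimator has $\mathbb E\|\hat\Theta-\Theta\|_F^2\gtrsim kDu^2$.*

*Proof.* Let $h=\prod_{a,b}u^{-1/2}\cos(\pi\Theta_{ab}/2u)$ on the cube, and $h=0$ outside. Let $\chi$ be $2-2\|\Theta\|/(Lu\sqrt D)$ clipped to $[0,1]$. By (F1), $\chi=1$ with probability at least $1/2$ under the density $h^2$. The density $\lambda\propto(h\chi)^2$ is supported on $\Omega$ and satisfies
$$\mathcal J:=\int\frac{\|\nabla\lambda\|_F^2}{\lambda}\le16\Big(\int\|\nabla h\|_F^2+\sup\|\nabla\chi\|_F^2\Big)\lesssim\frac{kD}{u^2}.$$
We now follow the van Trees argument (Gill and Levit, 1995). Put $\psi(\Theta)=\mathbb E_\Theta\hat\Theta$, so that $\operatorname{div}\psi=\mathbb E_\Theta\langle\hat\Theta-\Theta,\Lambda\rangle$. Integration by parts and Cauchy–Schwarz give
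$$kD=\int(\operatorname{div}\psi)\lambda+\int\langle\psi-\Theta,\nabla\lambda\rangle\le\big(\mathbb E\|\hat\Theta-\Theta\|_F^2\big)^{1/2}\big(\sqrt{\mathcal I}+\sqrt{\mathcal J}\big).\qquad\square$$

### B.2 The reduction

Let $\mu_\Theta$ be a law on pairs $(x,y)\in\mathbb R^k\times\mathbb R^D$ of norm at most one, with cross moment $B_\Theta=\mathbb E\,xy^\top$. Draw the first $N=\lfloor n/2\rfloor$ records independently from $\mu_\Theta$. Place $x$ in coordinates $1,\dots,k$ and $y$ in coordinates $k+1,\dots,k+D$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\alpha\le1$, $n\ge2k$, $\beta>0$ and $g=\beta u\sqrt D$. Suppose that, on $\Omega$:*

*(a) $\|B_\Theta\|\le2\beta\|\Theta\|$ and $\|B_\Theta-B_{\Theta'}\|_F\ge\beta\|\Theta-\Theta'\|_F$;*

*(b) $\|\mathbb E\,yy^\top-sI\|\le L^2kg^2$ for some fixed $s\in[0,1]$;*

*(c) the transcript has information at most $kD/u^2$, however the other records are fixed.*

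*If $C_1/\sqrt{nk}\le g\le c_1/k$, then the protocol has expected gap $\gtrsim kg$ on some dataset.*

*Proof.* **(i) Geometry.** For $k$-dimensional subspaces with projectors $\Pi,\Pi'$, put $\operatorname{dist}=\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi')\Pi\|_F$. If the $k$ columns of $A$ span the first subspace and those of $A'$ lie in the second, then
$$\operatorname{dist}\le\sqrt2\,\|A-A'\|_F/\sigma_{\min}(A). \tag{8}$$
Apply this to $HA$ and $H\Pi'A$, with $A$ a frame. It shows that an invertible map $H$ expands distances by at most its condition number.

Now let $\Pi,\Pi'$ project onto the column spaces of $(I;F^\top)$ and $(I;F'^\top)$, where $\|F\|,\|F'\|\le L$. The identity $F^\top-F'^\top=[-F'^\top,I]\,(\Pi-\Pi')\,(I;F^\top)$ gives
$$\|F-F'\|_F\le(1+L^2)\operatorname{dist}. \tag{9}$$

**(ii) The instance.** Let $m=\lfloor n/2k\rfloor$. For each $a\le k$, fix $m$ records equal to $(e_a,(gn/m)e_a)$, and set the remaining records to zero. These are admissible because $gn/m\le4kg\le1$.

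The nonzero part of $C_{xy}$ is $[gI_k,\hat B]$, where $\mathbb E\|\hat B-\nu B_\Theta\|_F^2\le1/n$ and $\nu=N/n\in[1/3,1/2]$. The matrix $C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$ has rank $k$ and nonzero singular values at least $g/2$. Let $v_1,\dots,v_k$ be its right singular vectors, and let $\Pi$ project onto $C_{yy}^{1/2}\operatorname{col}\Psi$. Then
$$f^*-f\ge\tfrac g2\textstyle\sum_a(1-\|\Pi v_a\|)\ge\tfrac g4\sum_a\|(I-\Pi)v_a\|^2.$$
Applying $C_{yy}^{1/2}$ to both subspaces gives
$$\operatorname{dist}^2\big(C_{yy}\operatorname{col}\Psi,\ \operatorname{col}C_{xy}^\top\big)\lesssim(f^*-f)/g.$$

**(iii) The estimator.** Let $H$ be $\mathbb EC_{yy}$ with $\mathbb E\,yy^\top$ replaced by $sI$. It does not depend on $\Theta$. For every frame $A$, (b) gives
$$\|(C_{yy}-H)A\|_F\le\sqrt k\,L^2c_1^2+\|\Sigma_y-\mathbb E\Sigma_y\|_F,$$
and the last term has second moment at most $1/n$.

Put $F_\Theta=\nu B_\Theta/g$, so $\|F_\Theta\|\le L$, and let $\Gamma_\Theta=\operatorname{col}(I;F_\Theta^\top)\subset\mathbb R^d$. Two applications of (8) yield
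$$\mathbb E\operatorname{dist}^2(H\operatorname{col}\Psi,\Gamma_\Theta)\lesssim\frac{\mathbb E[f^*-f]}{g}+kc_1^4+\frac1{ng^2}. \tag{10}$$
Let $\hat\Theta\in\Omega$ minimize $\operatorname{dist}(H\operatorname{col}\Psi,\Gamma_{\hat\Theta})$. By (a) and (9),
$$\|\hat\Theta-\Theta\|_F\lesssim u\sqrt D\,\operatorname{dist}(H\operatorname{col}\Psi,\Gamma_\Theta).$$
Lemma 2 makes the left side of (10), averaged over the prior, at least a constant times $k$. Since $1/(ng^2)\le k/C_1^2$, the last two terms are absorbed when $c_1$ is small and $C_1$ is large. □

**Use of the lemma.** We apply it with $g=c\min\{1/k,\rho\}$, where $c$ is a small absolute constant and $\rho\ge1/(\varepsilon\sqrt n)$. This choice determines $u$. Assumption (3), with suitable $\varepsilon_0$ and $C_0$, ensures $g\ge C_1/\sqrt{nk}$. The conclusion is a gap $\gtrsim\min\{1,k\rho\}$.

## C PROOF OF THEOREM 2

### C.1 Consequences of privacy and separation

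The transcript likelihood is a product with one factor per party. Consequently, independent inputs of different parties remain independent given $\pi$.

If $m$ independent random variables each affect a different record, their mutual information with $\pi$ is at most
$$m\varepsilon^2/2. \tag{11}$$
Indeed, it is at most the sum of their informations conditional on all the others. Each of these is bounded by the KL divergence between adjacent datasets.

For transcript laws $\mathbb P,\mathbb P'$ on adjacent datasets,
$$\mathbb E_{\mathbb P'}(d\mathbb P/d\mathbb P'-1)^4\lesssim\varepsilon^4. \tag{12}$$
To see this, put $Z=\log(d\mathbb P/d\mathbb P')$. Then $(e^Z-1)^4\le Z^4e^{4|Z|}\le24\varepsilon^4e^{5|Z|/\varepsilon}$. Privacy gives $\mathbb E_{\mathbb P'}e^{\pm qZ}\le e^{q(q+1)\varepsilon^2/2}$, which is bounded at $q=5/\varepsilon$.

Finally, suppose the clients have independent data. Let $\Lambda_i$ be a centered function of client $i$'s data, and put $\bar\Lambda_i=\mathbb E[\Lambda_i\mid\pi]$. Conditional independence gives $\mathbb E\langle\bar\Lambda_i,\bar\Lambda_{i'}\rangle=\mathbb E\langle\Lambda_i,\Lambda_{i'}\rangle=0$ for $i\ne i'$. Hence
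$$\mathbb E\big\|\textstyle\sum_i\bar\Lambda_i\big\|_F^2=\sum_i\mathbb E\|\bar\Lambda_i\|_F^2. \tag{13}$$

**Lemma 4.** *Let $X\in\mathbb R^{k\times N}$ and $Y\in\mathbb R^{D\times N}$ be independent standard Gaussian matrices. Run an $\varepsilon$-private view-separated protocol in which record $j\le N$ consists of a fixed function of $x_j$ and a fixed function of $y_j$, and the other records are fixed. Then*
$$\mathbb E\big\|\mathbb E[XY^\top\mid\pi]\big\|_F^2\lesssim\min\{(k+D)n\varepsilon^2,\ \sigma^{-2}\}.$$

*Proof.* **(i) First bound.** Given $\pi$, let $\bar X,\bar Y$ be the conditional means. Let $\Gamma_x,\Gamma_y\in\mathbb R^{N\times N}$ be the conditional covariances of the rows of $X$ and $Y$, averaged over rows. Conditional independence gives $\mathbb E[XY^\top\mid\pi]=\bar X\bar Y^\top$ and
$$NkD=\mathbb E\operatorname{tr}\big[(\bar X^\top\bar X+k\Gamma_x)(\bar Y^\top\bar Y+D\Gamma_y)\big]\ge\mathbb E\|\bar X\bar Y^\top\|_F^2+kD\,\mathbb E\operatorname{tr}(\Gamma_x\Gamma_y).$$
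Since $t\ge1+\log t$, we have $\operatorname{tr}(\Gamma_x\Gamma_y)\ge N+\log\det\Gamma_x+\log\det\Gamma_y$. The Gaussian maximum-entropy bound, concavity of $\log\det$ and (11) give
$$-\tfrac k2\,\mathbb E\log\det\Gamma_x\le I(X;\pi)\le N\varepsilon^2/2.$$
The same holds for $Y$, with $D$ in place of $k$. Substitution yields $\mathbb E\|\bar X\bar Y^\top\|_F^2\le(k+D)N\varepsilon^2$.

**(ii) Second bound.** Let $\Lambda_i=\sum_jx_jy_j^\top$, summed over client $i$'s random records. Fix one such $j$ and condition on all other columns. Given $\pi$ as well, $x_j$ and $y_j$ are independent, with means $m_x$ and $m_y$.

Let $\ell_x(\pi)$ be the likelihood ratio of the transcript given $x_j=x$ to its average over $x$. With $\gamma$ the standard Gaussian law, $m_x=\int x(\ell_x-1)\,d\gamma(x)$. Bessel's and Jensen's inequalities give $\|m_x\|^4\le\int(\ell_x-1)^4d\gamma(x)$.

The quantity $\mathbb E(\ell_x-1)^4$ is an $f$-divergence between mixtures of laws from adjacent datasets. Joint convexity and (12) give $\mathbb E\|m_x\|^4\lesssim\varepsilon^4$, and likewise for $m_y$. By Hölder's inequality,
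$$\mathbb E[x_j^\top\bar\Lambda_iy_j]=\mathbb E[m_x^\top\bar\Lambda_im_y]\lesssim\varepsilon^2\big(\mathbb E\|\bar\Lambda_i\|_F^2\big)^{1/2}.$$
The left sides sum over $j$ to $\mathbb E\|\bar\Lambda_i\|_F^2$. Hence $\mathbb E\|\bar\Lambda_i\|_F^2\lesssim(n/M)^2\varepsilon^4$, and (13) gives $O(n^2\varepsilon^4/M)=O(\sigma^{-2})$. □

### C.2 The first two terms

Let $(x^\circ,y^\circ)$ be jointly Gaussian, with standard marginals and cross-covariance $\Theta$. Take $x=\operatorname{sign}(x^\circ)/\sqrt k$ and $y=\operatorname{sign}(y^\circ)/\sqrt D$. Then $B_\Theta=\beta\arcsin(\Theta)$ entrywise, with $\beta=2/(\pi\sqrt{kD})$. Thus $g\asymp u/\sqrt k$.

We require $\|\Theta\|\le1/2$ on $\Omega$, which holds if $g\le c'/\sqrt{kD}$ for a small constant $c'$. The operator norm is submultiplicative under entrywise products, so the power series gives $\|\arcsin(\Theta)\|\le\arcsin\|\Theta\|\le2\|\Theta\|$. Together with $\arcsin'\ge1$, this proves (a). Condition (b) holds with $s=1/D$.

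To bound the information at $\Theta_0$, write
$$(x^\circ,y^\circ)=z+(x',y')/\sqrt2.$$
Here $z$ is Gaussian with marginal covariances $I/2$ and cross-covariance $\Theta_0$. The independent Gaussian pair $(x',y')$ has standard marginals and cross-covariance $2(\Theta-\Theta_0)$.

The law of $z$ does not vary with $\Theta$, so at $\Theta_0$ we may take $\Lambda=2\,\mathbb E[\sum_jx_j'y_j'^\top\mid\pi,z_1,\dots,z_N]$. Conditionally on the $z_j$, Lemma 4 applies and gives $\mathcal I\lesssim\min\{Dn\varepsilon^2,\sigma^{-2}\}$. Since $kD/u^2\asymp D/g^2$, conditions (a)–(c) hold whenever
$$g\le c'\min\Big\{\frac1{\sqrt{kD}},\ \max\Big\{\frac1{\varepsilon\sqrt n},\ \sigma\sqrt D\Big\}\Big\}. \tag{14}$$

Taking $D=k$ and $\rho=1/(\varepsilon\sqrt n)$ proves the first term of the theorem. For the remaining terms we may therefore assume $\rho\ge1/(\varepsilon\sqrt n)$.

For the second term, put $\rho=\min\{\sigma\sqrt d,\,k^{-1/4}\sqrt\sigma\}$ and $D_*=1/(\sigma\sqrt k)$.

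- If $D_*\le k$, take $D=k$. The minimum in (14) is $1/k$.
- If $k<D_*\le d-k$, take $D=\lceil D_*\rceil$. The minimum is $\gtrsim k^{-1/4}\sqrt\sigma$.
- If $D_*>d-k$, take $D=d-k$. The minimum is $\gtrsim\sigma\sqrt d$.

In each case $g=c\min\{1/k,\rho\}$ satisfies (14).

### C.3 The third term

This part does not use view separation. Let $D=d-k$ and $x=e_a$, with $a$ uniform in $\{1,\dots,k\}$. Given $a$, let the coordinates $\sqrt D\,y_b$ be independent signs with means $\Theta_{ab}$.

Then $B_\Theta=\beta\Theta$ with $\beta=1/(k\sqrt D)$, so (a) holds and $u=kg\le1/2$. Condition (b) holds because
$$\mathbb E\,yy^\top-I/D=\big(\Theta^\top\Theta-\operatorname{diag}(\Theta^\top\Theta)\big)/(kD).$$

The score $s_j$ of record $j$ is supported on row $a$, with entries $(\sqrt D\,y_b-\Theta_{ab})/(1-\Theta_{ab}^2)$. Thus $\mathbb E\langle Z,s_j\rangle^2\le2\|Z\|_F^2/k$ for fixed $Z$. Let $\Lambda_i$ be the sum of client $i$'s scores.

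Let $\pi'$ be a transcript generated after resampling record $j$. It is independent of $s_j$, so $\mathbb E\langle\bar\Lambda_i(\pi'),s_j\rangle=0$. Adjacent transcript laws have $\chi^2$-divergence at most $e^{\varepsilon^2}-1\le2\varepsilon^2$. Cauchy–Schwarz, applied given the two datasets and then averaged, yields
$$\mathbb E\langle\bar\Lambda_i(\pi),s_j\rangle\le\sqrt2\,\varepsilon\big(\mathbb E\langle\bar\Lambda_i(\pi'),s_j\rangle^2\big)^{1/2}\le2\varepsilon\big(\mathbb E\|\bar\Lambda_i\|_F^2/k\big)^{1/2}.$$
Summing over $j$ and using (13) gives $\mathcal I\lesssim n^2\varepsilon^2/(Mk)$. As $kD/u^2=D/(kg^2)$, condition (c) holds for $g\le c\tau$.

Lemma 3 now applies with $\rho=\tau$ whenever $\tau\ge1/(\varepsilon\sqrt n)$, that is, whenever $Md\ge n$. Otherwise the first term dominates the third. This proves both statements of Theorem 2. □

## D PROOF OF THEOREM 3

By Theorem 2, we may assume $\rho:=\sigma\sqrt d\ge1/(\varepsilon\sqrt n)$.

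**(i) The instance.** Let $D=d-k$, let $x$ be uniform on $\{\pm1/\sqrt k\}^k$, and set $y=\Theta^\top x$. Then $B_\Theta=\Theta/k$ and $\mathbb E\,yy^\top=\Theta^\top\Theta/k$. With $\beta=1/k$, we have $\|\Theta\|\le Lkg\le1/2$. So the records are admissible, and (a) and (b) hold with $s=0$.

**(ii) The score.** Reveal $X$ as side information. Only calls $Y_iW$ and $Y_i^\top W$ then depend on $\Theta$. Below, all matrices are restricted to the random records and the coordinates they occupy.

A call $Y_iW$ with noise $G$ contributes $X_iWG^\top$ to the score, with conditional second moment $D\|X_iW\|_F^2$. A call $Y_i^\top W$ contributes $X_iGW^\top$, with conditional second moment at most $(n/M)\|W\|_F^2$. These contributions are martingale differences, so their second moments add.

Put $b=n\varepsilon^2/M$, and let $F_i=\sum WW^\top$, summed over the calls $Y_iW$. Compare $y_j=0$ with $y_j$ equal to a basis vector in the budget condition. This gives $\operatorname{tr}F_i\le b$, and also $\sum\|W\|_F^2\le D\varepsilon^2$ over the calls $Y_i^\top W$. Therefore
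$$\mathbb E\|\Lambda\|_F^2\le Dn\varepsilon^2+D\textstyle\sum_i\mathbb E\operatorname{tr}(X_iF_iX_i^\top). \tag{15}$$

**(iii) Adaptivity.** The matrix $F_i$ is a function of $\pi$, so privacy limits its alignment with $X_i$. Let $r$ be a uniform sign vector, and fix $F\succeq0$ with $\operatorname{tr}F\le b$. For a standard Gaussian vector $z$,
$$\mathbb E\,e^{r^\top Fr/(4b)}=\mathbb E\,e^{z^\top F^{1/2}r/\sqrt{2b}}\le\mathbb E\,e^{z^\top Fz/(4b)}=\det\big(I-F/(2b)\big)^{-1/2}\le\sqrt2.$$
The $k$ rows of $\sqrt k\,X_i$ are independent sign vectors. The Donsker–Varadhan inequality and (11) give
$$\frac{k}{4b}\,\mathbb E\operatorname{tr}(X_iF_iX_i^\top)\le I(X_i;\pi)+k\log\sqrt2\le\frac b2+k.$$
By hypothesis $b\ge k$, so (15) yields $\mathcal I\lesssim DMb^2/k=D/(k\sigma^2)$.

Here $kD/u^2=D^2/(kg^2)$, so (c) holds for $g\le c\,\sigma\sqrt d$. Lemma 3 gives $R_{\rm lin}\gtrsim\min\{1,k\sigma\sqrt d\}$. □
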